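# A SHORT CONVERGENCE PROOF FOR FEASIBLE SQP ON FINELY DISCRETIZED PROBLEMS FROM SIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained analysis is given of the Lawrence–Tits feasible Sequential Quadratic Programming algorithm for problems with many constraints. For $C^1$ data, independent active gradients, a compact level set, and bounded, uniformly positive definite Hessian estimates, every accumulation point is shown to be a Karush-Kuhn-Tucker point. The original analysis provides one such point. For $C^2$ data, if an accumulation point satisfies second order sufficiency with strict complementarity, then *(i)* the iterates converge to it, and *(ii)* with the usual second order correction and asymptotically accurate projected Hessians, the rate is two-step superlinear. No perturbation theory for quadratic programs is used.

## 1 INTRODUCTION

Discretizing a Semi-Infinite Programming (SIP) problem leads to

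$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & \phi_\xi(x)\le 0,\quad \forall \xi\in\Xi,\end{array}\tag{DSI}$$

where $x\in\mathbb R^n$ and $\Xi$ is finite but large. It is then desirable to compute search directions from a small working set $\Xi_k\subseteq\Xi$. The difficulty is to prove that the omitted constraints cannot stall the iteration.

Polak and Mayne [9] work with the nearly active constraints. Panier and Tits [7], drawing on bundle methods, keep only the active constraints, those that determined the last direction, and one that blocked the last line search. Both methods are of first order. Zhou and Tits [12, 13] use small working sets in Sequential Quadratic Programming (SQP). In [13], which treats unconstrained minimax problems, the Hessian estimate is frozen after a very short step caused by an omitted function. Lawrence and Tits [3] combine these devices with the feasible SQP method of [8] in Algorithm **FSQP-MC**.

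The analysis in [3] shows that some accumulation point is a Karush-Kuhn-Tucker (KKT) point. Under second order assumptions it then gives convergence of the whole sequence (Theorem 1 there) and a two-step superlinear rate (Theorem 2 there). It uses twelve lemmas and the perturbation theorems of Daniel [1] and Robinson [11], and it takes the rate from [8]. We know of no later simplification.

Here both theorems, and the existence of a KKT accumulation point, are proved from three elementary lemmas. The savings have three sources.

- Comparing the solution of the quadratic program (QP) with zero gives a descent inequality, which shows at once that the steps tend to zero.
- The QP multipliers are bounded, so the QP optimality conditions pass to the limit. This replaces both perturbation theorems.
- The two direction-finding QPs are treated as one, and the lemma that justifies the line search is applied again *at the limit*. This removes the uniform step-size estimate [3, Lemma 8] and the case analysis between the two QPs.

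The idea of contradicting an extremal limit of the QP values comes from [7, 3]. We take the extremum only over limits lying above a prescribed accumulation point, in the spirit of the null-step analysis of bundle methods [2]. It follows, with no extra work, that *every* accumulation point is a KKT point. The corresponding minimax result is in [13], by an argument that [3] describes as more involved than its own. The last step in the proof of Theorem 1 is classical (cf. [6]). The Taylor estimates for Theorem 2 follow the familiar lines of [10, 4, 8], and are given in full so that no rate theorem need be quoted.

Section 2 states the algorithm, repairing a misprint in the correction sub-problem of [3]. Section 3 contains the analysis, and Section 4 some closing comments. The Taylor estimates are in the appendix.

## 2 ALGORITHM

Let $X$ be the feasible set of (DSI) and, for $x\in X$, let $\Xi_{\rm act}(x)=\{\xi\in\Xi\mid\phi_\xi(x)=0\}$. Assumptions are numbered as in [3].

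**Assumption 1:** $f$ and all $\phi_\xi$ are of class $C^1$ on $\mathbb R^n$.

**Assumption 2:** At each $x\in X$, the vectors $\nabla\phi_\xi(x)$, $\xi\in\Xi_{\rm act}(x)$, are linearly independent.

Put $L(x,\lambda)=f(x)+\sum_\xi\lambda_\xi\phi_\xi(x)$. A point $x\in X$ is a *KKT point* if $\nabla_xL(x,\lambda)=0$ for some $\lambda\ge0$ vanishing off $\Xi_{\rm act}(x)$. By Assumption 2, this $\lambda$ is unique.

For $x\in X$, $H=H^T>0$ and $S\subseteq\Xi$, let $QP(x,H,S)$ be the following problem in $z=(d^0,d^1,\gamma)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$:

$$\begin{array}{ll}\text{minimize} & \big[\tfrac12\langle d^0,Hd^0\rangle+\langle\nabla f(x),d^0\rangle\big]+\big[\tfrac12\|d^1\|^2+\gamma\big]\\[2pt]
\text{subject to} & \phi_\xi(x)+\langle\nabla\phi_\xi(x),d^0\rangle\le0,\quad\forall\xi\in S,\\
& \phi_\xi(x)+\langle\nabla\phi_\xi(x),d^1\rangle\le\gamma,\quad\forall\xi\in S,\\
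& \langle\nabla f(x),d^1\rangle\le\gamma.\end{array}$$

It splits into a $d^0$ block and a $(d^1,\gamma)$ block, which are the problems $QP^0$ and $QP^1$ of [3]. The point $z=0$ is feasible, and eliminating $\gamma$ leaves a strongly convex cost, so there is exactly one solution.

As for any convex QP, a feasible $z$ is optimal if and only if it has multipliers. Here these are $\lambda^0,\lambda^1\in\mathbb R_+^\Xi$, vanishing off $S$, and $\mu\ge0$, attached to the three groups of constraints in order. They must vanish on slack constraints and satisfy

$$Hd^0+\nabla f(x)+\sum_\xi\lambda^0_\xi\nabla\phi_\xi(x)=0,\tag{1}$$

$$d^1+\mu\nabla f(x)+\sum_\xi\lambda^1_\xi\nabla\phi_\xi(x)=0,\qquad \mu+\sum_\xi\lambda^1_\xi=1.\tag{2}$$

In particular, whatever $S$ is,

$$d^0=0\ \Longrightarrow\ x\text{ is a KKT point of (DSI) with multiplier }\lambda^0.\tag{3}$$

Fix a function $\rho:\mathbb R^n\to[0,1]$ with $\rho(u)=O(\|u\|^2)$ and $\inf_{\|u\|\ge\epsilon}\rho(u)>0$ for each $\epsilon>0$.

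**Algorithm FSQP-MC** [3]

*Parameters.* $\alpha\in(0,\frac12)$ and $\beta,\delta\in(0,1)$.

*Data.* $x_0\in X$, $H_0=H_0^T>0$, and $\Xi_0\supseteq\Xi_{\rm act}(x_0)$. For $k=0,1,\dots$, perform the following steps.

*Step 1 - Direction.* Find the solution $z_k=(d_k^0,d_k^1,\gamma_k)$ of $QP(x_k,H_k,\Xi_k)$ and multipliers $\lambda_k^0,\lambda_k^1,\mu_k$. Stop if $d_k^0=0$. Otherwise put $\rho_k=\rho(d_k^0)$ and $d_k=(1-\rho_k)d_k^0+\rho_kd_k^1$, and choose a correction $\tilde d_k$ with $\|\tilde d_k\|\le\|d_k\|$.

*Step 2 - Line search.* With $x_k(t)=x_k+td_k+t^2\tilde d_k$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $x_k(t)\in X$ and

$$f(x_k(t))\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle.\tag{4}$$

*Step 3 - Updates.*

(i) Put $x_{k+1}=x_k(t_k)$.

(ii) If $t_k<1$ and $x_k(t_k/\beta)\notin X$, select a *blocking index* $\bar\xi_k$ with $\phi_{\bar\xi_k}(x_k(t_k/\beta))>0$.

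(iii) Let $\Xi_{k+1}$ be any subset of $\Xi$ containing $\Xi_{\rm act}(x_{k+1})$, the blocking index if there is one, and the *binding sets* $\Xi_k^{b,i}=\{\xi\mid\lambda^i_{k,\xi}>0\}$, $i=0,1$.

(iv) If $t_k\le\delta$ and a blocking index outside $\Xi_k$ was selected, keep $H_{k+1}=H_k$. Otherwise choose a symmetric positive definite $H_{k+1}$.

The basic algorithm of [3] has $\tilde d_k=0$. The *corrected algorithm* fixes $\tau\in(2,3)$ and $C>0$, and takes $\tilde d_k$ to be the solution of

$$\begin{array}{ll}\text{minimize} & \tfrac12\langle d_k+\tilde d,H_k(d_k+\tilde d)\rangle+\langle\nabla f(x_k),d_k+\tilde d\rangle\\
\text{subject to} & \phi_\xi(x_k+d_k)+\langle\nabla\phi_\xi(x_k),\tilde d\rangle\le-\|d_k\|^\tau,\quad\forall\xi\in\Xi_k,\end{array}\tag{5}$$

provided that it exists and has norm below $\min\{\|d_k\|,C\}$. Otherwise $\tilde d_k=0$. This is the usual feasible SQP correction [8], to which [3] refers. The constraint is misprinted in [3]; see the remark after Theorem 2.

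## 3 CONVERGENCE ANALYSIS

Everything before Theorem 2 holds for any corrections with $\|\tilde d_k\|\le\|d_k\|$, and so covers both versions of the algorithm.

### 3.1 Global Convergence

Assumptions 1 and 2 and the next two are in force from now on.

**Assumption 3:** $\{x\in X\mid f(x)\le f(x_0)\}$ is compact.

**Assumption 4:** The eigenvalues of all the $H_k$ lie in an interval $[\sigma_1,\sigma_2]$ with $\sigma_1>0$.

Put $c=\frac12\min\{\sigma_1,1\}$.

**Lemma 1** *Let $z$ solve $QP(x,H,S)$, where $x\in X$ and $H\ge\sigma_1I$. Let $d=(1-\rho)d^0+\rho d^1$ for some number $\rho\in(0,1]$. Then*

*(i) $\langle\nabla f(x),d\rangle\le-c\|d\|^2$;*

*(ii) if $d^0\ne0$, then $d$ has negative inner product with $\nabla f(x)$ and with every $\nabla\phi_\xi(x)$, $\xi\in S\cap\Xi_{\rm act}(x)$.*

**Proof:** Zero is feasible in each block, so

$$\langle\nabla f(x),d^0\rangle\le-c\|d^0\|^2,\qquad\langle\nabla f(x),d^1\rangle\le\gamma\le-c\|d^1\|^2.\tag{6}$$

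Convexity of $\|\cdot\|^2$ gives (i).

The inner products in (ii) are at most $\rho\gamma$, so it suffices to show $\gamma<0$. By Assumption 2, some $w$ has negative inner product with all active constraint gradients. Since $d^0\neq0$, for small $\epsilon>0$ the vector $u=d^0+\epsilon w$ has inner product at most $-\kappa$, for some $\kappa>0$, with every gradient listed in (ii). For small $t>0$, the pair $(tu,-t\kappa)$ is then feasible in the second block and has negative cost. Hence $\gamma<0$. □

Since $\Xi_{\rm act}(x_k)\subseteq\Xi_k$ and the arc $x_k(t)$ has initial tangent $d_k$, part (ii) shows that Step 2 terminates. By (3), the algorithm can stop only at a KKT point. We suppose from here on that it generates an infinite sequence.

Define the *state* at iteration $k$ to be

$$y_k=(x_k,H_k,\Xi_k,\rho_k,z_k,\lambda_k^0,\lambda_k^1,\mu_k).$$

A *limit state* is a limit $y=(x,H,S,\rho,z,\lambda^0,\lambda^1,\mu)$ of a subsequence of $\{y_k\}$. For the third entry, this means that $\Xi_k=S$ eventually along the subsequence.

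**Lemma 2** *(i) $t_k\langle\nabla f(x_k),d_k\rangle\to0$ and $x_{k+1}-x_k\to0$. (ii) The states lie in a compact set. In every limit state, $z$ solves $QP(x,H,S)$ with multipliers $\lambda^0,\lambda^1,\mu$.*

**Proof:** We have $\|x_{k+1}-x_k\|\le2t_k\|d_k\|$, so (4) and Lemma 1(i) give

$$f(x_k)-f(x_{k+1})\ge-\alpha t_k\langle\nabla f(x_k),d_k\rangle\ge\tfrac{\alpha c}{4}\|x_{k+1}-x_k\|^2.$$

By Assumption 3, $\{x_k\}$ is bounded and the decreasing sequence $\{f(x_k)\}$ converges. This proves (i).

Next, $z_k$ is bounded by (6), and $(\lambda_k^1,\mu_k)$ by (2). Suppose that $\|\lambda_k^0\|\to\infty$ along a subsequence, on which we may assume $(x_k,d_k^0,\lambda_k^0/\|\lambda_k^0\|)\to(x,d^0,\nu)$. Then (1) and complementarity give

$$\sum_\xi\nu_\xi\nabla\phi_\xi(x)=0,\qquad\sum_\xi\nu_\xi\phi_\xi(x)=-\sum_\xi\nu_\xi\langle\nabla\phi_\xi(x),d^0\rangle=0.$$

The unit vector $\nu\ge0$ is thus supported on $\Xi_{\rm act}(x)$, contrary to Assumption 2. So the states lie in a compact set. Finally, for fixed $S$, feasibility, complementarity, (1) and (2) are preserved under limits. □

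The next proposition is the heart of the analysis.

**Proposition 1** *Under Assumptions 1–4, every accumulation point $x$ of $\{x_k\}$ is the first entry of a limit state with $d^0=0$.*

**Proof:** The limit states with first entry $x$ form a nonempty compact set, and the QP cost of $z$ is a continuous function of the state. Choose $y$ in this set with the **largest** cost. Take a subsequence along which $y_k\to y$ and $y_{k+1}$ converges, say to $y_+$. All limits below are along this subsequence. By Lemma 2(i), $x_+=x$, so the cost in $y_+$ is at most the cost in $y$.

Suppose $d^0\ne0$. Then $\rho>0$, and $d=\lim d_k$ satisfies $\langle\nabla f(x),d\rangle<0$ by Lemma 1(ii). Lemma 2(i) forces $t_k\to0$. So the trial step $\theta_k=t_k/\beta$ is rejected for large $k$, and for every $C^1$ function $h$ the mean value theorem gives

$$\frac{h(x_k(\theta_k))-h(x_k)}{\theta_k}\longrightarrow\langle\nabla h(x),d\rangle.\tag{7}$$

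Taking $h=f$ shows that $\theta_k$ eventually satisfies (4). The rejection is therefore due to a constraint. After thinning the subsequence, the blocking index is a fixed $\bar\xi$, and $\bar\xi\in S_+$. From $\phi_{\bar\xi}(x_k)\le0<\phi_{\bar\xi}(x_k(\theta_k))$ and (7) we get $\phi_{\bar\xi}(x)=0$ and $\langle\nabla\phi_{\bar\xi}(x),d\rangle\ge0$. By Lemma 1(ii),

$$z\text{ does not solve }QP(x,H,T)\text{ for any set }T\ni\bar\xi.\tag{8}$$

In particular $\bar\xi\notin S$, so Step 3(iv) gives $H_+=H$.

Let $B=\{\xi\mid\lambda_\xi^0+\lambda_\xi^1>0\}$. Then $z$ solves $QP(x,H,B)$, with the same multipliers. By Step 3(iii), $B\subseteq S_+$, so $z_+$ is feasible for this problem. It costs no more than $z$, so $z_+=z$ by uniqueness. Thus $z$ solves $QP(x,H,S_+)$, contradicting (8). □

Together with (3), this gives the following.

**Corollary 1** *Under Assumptions 1–4, $\{x_k\}$ is bounded and all of its accumulation points are KKT points of (DSI).*

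Convergence of the whole sequence is obtained under the second order hypotheses of [3].

**Assumption 1′:** $f$ and all $\phi_\xi$ are of class $C^2$.

**Assumption 5:** For some KKT accumulation point $x^*$, with multiplier $\lambda^*$ and active set $A=\Xi_{\rm act}(x^*)$:

- $W=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on $\{u\mid\langle\nabla\phi_\xi(x^*),u\rangle=0,\ \forall\xi\in A\}$;
- $\lambda^*_\xi>0$ for all $\xi\in A$.

These are the textbook sufficient conditions for $x^*$ to be a strict local minimizer of (DSI) [5, Theorem 12.6].

**Theorem 1** *Under Assumptions 1–4, if an accumulation point $x^*$ of $\{x_k\}$ is a strict local minimizer of (DSI), then $x_k\to x^*$. In particular, under Assumptions 1′ and 2–5, the iterates converge to a strict local minimizer.*

**Proof:** All accumulation points are feasible and have the same value of $f$. So for some $\epsilon>0$, the only one with $\|x-x^*\|\le2\epsilon$ is $x^*$. For large $k$, no iterate lies in the shell $\epsilon\le\|x-x^*\|\le2\epsilon$, and $\|x_{k+1}-x_k\|<\epsilon$ by Lemma 2(i). The sequence visits the ball $\|x-x^*\|<\epsilon$ infinitely often, and eventually cannot leave it. Hence it converges to $x^*$. □

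### 3.2 Local Convergence

We first show that the working sets acquire the active set and never lose it again.

**Proposition 2** *Under Assumptions 1′ and 2–5, $z_k\to0$ and $\lambda_k^0\to\lambda^*$. Moreover, for all large $k$,*

*(i) $\Xi_k^{b,0}=\Xi_k^{b,1}=A$;*

*(ii) $\phi_\xi(x_k(t))<0$ for all $t\in[0,1]$ and $\xi\notin A$.*

**Proof:** By Theorem 1, every limit state has $x=x^*$. Proposition 1 and (3) provide one with $\lambda^0=\lambda^*$, and hence with $A\subseteq S$. Thus $\mathcal K=\{k\mid A\subseteq\Xi_k\}$ is infinite.

Whenever $A\subseteq S$, the solution of $QP(x^*,H,S)$ is $z=0$, as is shown by the multipliers

$$\lambda^0=\lambda^*,\qquad\mu=\Big(1+\sum_\xi\lambda_\xi^*\Big)^{-1},\qquad\lambda^1=\mu\lambda^*.$$

By Assumption 2 there are no other multipliers. Lemma 2(ii) therefore gives $(z_k,\lambda_k^0,\lambda_k^1)\to(0,\lambda^*,\mu\lambda^*)$ along $\mathcal K$. For large $k\in\mathcal K$, both binding sets then contain $A$, so $k+1\in\mathcal K$. Hence $\mathcal K$ contains all large $k$.

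Finally, $x_k\to x^*$ and $z_k\to0$. So the constraints with $\xi\notin A$ are eventually slack, both in the QP and along the arc. □

By (i) and (ii), any blocking index eventually lies in $\Xi_k$, so the Hessian estimate is frozen only finitely often.

For large $k$, let $R_k$ be the matrix with columns $\nabla\phi_\xi(x_k)$, $\xi\in A$, and let $P_k=I-R_k(R_k^TR_k)^{-1}R_k^T$. If $A$ is empty, $P_k=I$.

**Assumption 6:** $\|P_k(H_k-W)P_kd_k\|=o(\|d_k\|)$.

The following is proved in the appendix. It is stated in [3] for $C^3$ data, but $C^2$ suffices.

**Theorem 2** *Under Assumptions 1′ and 2–6, the algorithm with correction (5) takes $t_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}=0.$$

**Remark.** In the text of [3], the constraint of (5) appears as
$$\phi_\xi(x_k+d_k)+\langle\nabla\phi_\xi(x_k),d_k+\tilde d\rangle\le\|d_k\|^\tau.$$
This must be a misprint, since it would make Theorem 2 false. Indeed, minimize $-x$ subject to $x\le0$, with $H_k=1$. At $x=-r$ with $r>0$ small, one finds $d^0=r$, $d^1=r/2$ and $d=r-\rho r/2$. The printed constraint gives $d+\tilde d=\rho r/2+d^\tau=o(r)$, and $\tilde d$ passes the norm test. So from any $x_0<0$ near $0$, the iterates stay negative and (4) always fails at $t=1$, although all the assumptions hold.

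## 4 CONCLUSIONS

Under Assumptions 1–4, the global behavior of **FSQP-MC** reduces to one observation about a limit state of largest cost. The retained constraints and the frozen Hessian estimate force the next QP to have the same solution, while the blocking constraint forbids this. Under Assumptions 1′ and 5, the same limit states identify the active set. We have treated the direction $d^1$ analyzed in [3]; the other choices of $d^1$ and the minimax extension mentioned there are not considered.

## APPENDIX A: PROOFS

The hypotheses of Theorem 2 are in force. The index $k$ is large and is usually suppressed. If $A$ is empty, all terms indexed by $A$ are absent.

**Lemma 3** *For $M=H$ and for $M=W$, uniformly in large $k$ and in $u\in\mathbb R^n$,*

$$\|(I-P)u\|=O(\|R^Tu\|),\qquad\|u\|=O(\|PMu\|+\|R^Tu\|).$$

**Proof:** The matrices $R_k$ converge to a matrix of full column rank, which gives the first estimate. By Assumption 4, or by Assumption 5 and convergence of $P_k$, there is a fixed $\sigma>0$ with $\sigma\|Pu\|^2\le\langle Pu,MPu\rangle$. Hence

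$$\sigma\|Pu\|\le\|PMPu\|\le\|PMu\|+\|M\|\,\|(I-P)u\|,$$

and the second estimate follows from the first. □

**Proof of Theorem 2.** Write $g=(\phi_\xi)_{\xi\in A}$, $\lambda=(\lambda^0_{k,\xi})_{\xi\in A}$ and $\eta=\|d\|$. By Proposition 2, $\eta\to0$, $\lambda$ tends to a positive vector, and

$$Hd^0+\nabla f(x)+R\lambda=0,\qquad g(x)+R^Td^0=0.\tag{A.1}$$

Since $\rho_k=O(\|d^0\|^2)$ and $d^1-d^0\to0$, we have $d=d^0+o(\eta^2)$. Lemma 3 and Assumption 6 then give

$$(I-P)d=O(\|g(x)\|)+o(\eta^2),\qquad P(W-H)d=O(\|g(x)\|)+o(\eta).\tag{A.2}$$

*The unit step is feasible.* Let $\hat d$ minimize the cost in (5) subject to the equations $g(x+d)+R^T\hat d=-\eta^\tau\mathbf 1$, where $\mathbf 1$ is the vector of ones. Let $\hat\lambda$ be its multiplier, and put $u=d+\hat d-d^0$. By (A.1), $g(x+d)=O(\eta^2)$ and

$$Hu+R(\hat\lambda-\lambda)=0,\qquad R^Tu=O(\eta^2).$$

Thus $PHu=0$, and Lemma 3 yields $u=O(\eta^2)$. It follows that $\hat d=O(\eta^2)$ and $\hat\lambda=\lambda+O(\eta^2)>0$. Now $A\subseteq\Xi_k$, and the constraints of (5) outside $A$ are slack at $\hat d$. So $\hat d$ solves (5) and passes the norm test, that is, $\tilde d=\hat d$. With $s=d+\tilde d$, local Lipschitz continuity of the gradients gives

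$$g(x+s)=g(x+d)+R^T\tilde d+O(\eta^3)=-\eta^\tau\mathbf 1+O(\eta^3).\tag{A.3}$$

As $2<\tau<3$, this vector is negative and is $o(\eta^2)$. Together with Proposition 2(ii), this shows $x+s\in X$.

*The unit step satisfies (4).* The function $f+\langle\lambda,g\rangle$ has gradient $-Hd^0$ at $x$, and its Hessian tends to $W$ uniformly on the segment $[x,x+s]$. Expanding it and using (A.3), we get

$$f(x+s)-f(x)=\langle\lambda,g(x)\rangle-\langle d,Hd\rangle+\tfrac12\langle d,Wd\rangle+o(\eta^2).$$

By (A.1), $\langle\nabla f(x),d\rangle=\langle\lambda,g(x)\rangle-\langle d,Hd\rangle+o(\eta^2)$. Therefore

$$f(x+s)-f(x)-\tfrac12\langle\nabla f(x),d\rangle=\tfrac12\langle\lambda,g(x)\rangle+\tfrac12\langle d,(W-H)d\rangle+o(\eta^2).$$

Since $g(x)\le0$, the first term on the right is at most $-\kappa\|g(x)\|$ for a fixed $\kappa>0$. By (A.2), the second is $O(\eta\|g(x)\|)+o(\eta^2)$. So the right side is at most $o(\eta^2)$, and Lemma 1(i) gives

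$$f(x+s)-f(x)-\alpha\langle\nabla f(x),d\rangle\le-(\tfrac12-\alpha)c\eta^2+o(\eta^2)<0.$$

Hence $t_k=1$.

*The rate.* Put $e_k=x_k-x^*$. This is nonzero because $f(x_k)$ decreases strictly to $f(x^*)$. We have

$$P\nabla f(x)=P\nabla_xL(x,\lambda^*)=PWe_k+o(\|e_k\|),\qquad g(x)=R^Te_k+o(\|e_k\|).$$

So (A.1) implies

$$P(Hd^0+We_k)=o(\|e_k\|),\qquad R^T(d^0+e_k)=o(\|e_k\|).\tag{A.4}$$

Lemma 3 with $M=H$ gives $\eta=O(\|e_k\|)$, whence

$$e_{k+1}=e_k+d^0+O(\eta^2)=O(\|e_k\|).\tag{A.5}$$

Combining (A.4), (A.5) and (A.2), we obtain $R^Te_{k+1}=o(\|e_k\|)$ and

$$PWe_{k+1}=P(W-H)d+o(\|e_k\|)=O(\|g(x_k)\|)+o(\|e_k\|).$$

Lemma 3 with $M=W$ now gives $e_{k+1}=O(\|g(x_k)\|)+o(\|e_k\|)$. At iteration $k-1$, (A.3) gives $g(x_k)=o(\|e_{k-1}\|^2)$, and (A.5) gives $e_k=O(\|e_{k-1}\|)$. Hence $e_{k+1}=o(\|e_{k-1}\|)$. □
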